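\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Pb}{\bar P}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\phi}{\varphi}

\title{Identifiability and optimal estimation of the empirical null in a semiparametric two-groups model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Martin and Tokdar showed that an empirical null is identifiable when the non-null density is a bounded, continuous location mixture of the null and the kernel is symmetric and supersmooth. We prove identifiability for every kernel that has unbounded support or is infinitely differentiable. We then find the minimax rates for all the parameters, for the normal kernel and for supersmooth kernels with polynomial tails. For the latter, the null scale can be estimated at or near the parametric rate, and whenever the rate is not parametric we obtain the exact asymptotic minimax risk. For the Cauchy kernel the relative mean squared error is $(1+o(1))(\log\log n)/n$.
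\end{abstract}

\section{Introduction}

When thousands of hypotheses are tested together, the z-scores $Z_1,\ldots,Z_n$ carry information about their own null distribution. The usual framework for extracting it is the \emph{two-groups model} (Efron 2004, 2008), in which the z-scores have density
\begin{equation}\label{eq:two}
f(z)=\alpha f_0(z)+(1-\alpha)f_1(z).
\end{equation}
Here $\alpha$ is the null proportion, and the empirical null $f_0$ has known shape $p$ but unknown location $\mu$ and scale $\sigma$. Without a restriction on $f_1$ these quantities are not determined by $f$. Martin and Tokdar (2012) take $f_1$ to be a mixture of translates of $f_0$ with a compactly supported mixing density. Their Theorem~1 asserts identifiability for normal $p$, and their proof covers symmetric kernels that are supersmooth (Fan 1991), such as the Student-t.

A separate literature asks how accurately a null can be recovered. Without a support restriction the known rates are logarithmic when the non-null proportion is fixed. See Jin and Cai (2007), Cai and Jin (2010), Kotekal and Gao (2024) and Wang et al.\ (2026) for the normal null, Gugushvili et al.\ (2011) for the mass of an atom, and Butucea and Matias (2005) for the scale of supersmooth noise. With bounded effects and a normal kernel, Kotekal (2024) shows that the minimax rate for the variance is $\log\log n/\log n$. Nguyen et al.\ (2026) obtain faster rates when an atom is isolated from the other effects, which is not the case in \eqref{eq:two}. The work closest to ours is that of Bariletto et al.\ (2026), who give inverse inequalities for compactly supported mixtures of multivariate normal, Cauchy and Laplace kernels with unknown scale. For the Cauchy kernel they bound the scale error by the square root of the $L^1$ error in $f$, which yields at best the rate $n^{-1/4}$.

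In this paper we strengthen the theorem of Martin and Tokdar in two ways. First, Section~\ref{S:model} removes its symmetry and supersmoothness assumptions. Second, we replace identifiability by matching upper and lower risk bounds. The main result, in Section~\ref{S:scale}, concerns supersmooth kernels with tail index $\nu$. Either $\sigma$ is root-$n$ estimable, or its relative minimax risk is asymptotic to
\[ \bigl\{n\nu^2\,\mathsf P(|X|>R_n)\bigr\}^{-1},\qquad X\sim p, \]
for an explicit, slowly growing $R_n$. Section~\ref{S:rest} gives the minimax rates for the other parameters, and for all the parameters when the kernel is normal. Examples follow in Section~\ref{S:examples}, and the proofs are in the appendices.

\section{Model specification}\label{S:model}

Let $p$ be a known density with characteristic function $\phi$, and put $p_\sigma(x)=\sigma^{-1}p(x/\sigma)$. We write the model as
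\begin{equation}\label{eq:model}
f=p_\sigma*G,\qquad G(du)=\alpha\,\delta_\mu(du)+g(u)\,du,
\end{equation}
where $0<\alpha\le1$ and $g\ge0$ has compact support and integral $1-\alpha$.

Martin and Tokdar describe a non-null effect as $\mu+\tau\sigma U$, where $\tau\ge1$ and $U$ has density $\psi$ on $[-1,1]$. This is the same family. Their statement needs one small correction: $(\tau,\psi)$ and $(2\tau,2\psi(2\,\cdot))$ give the same $f$, so only the law of $\tau U$ can be identified. We therefore use the parameters $(\mu,\sigma,\alpha,g)$. The following is proved in Appendix~\ref{A:id}.

\begin{thm}\label{thm:id}
\begin{enumerate}
\item[(a)] If $p$ has unbounded support, then $f$ determines $(\sigma,G)$ among all $\sigma>0$ and all compactly supported probability measures $G$. In particular, model \eqref{eq:model} is identifiable.
\item[(b)] If $p$ is infinitely differentiable, model \eqref{eq:model} is identifiable.
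\item[(c)] Let $p$ be a compactly supported piecewise polynomial with finitely many pieces, and let $j\ge0$ be the least order for which $p^{(j)}$ has a jump. Then \eqref{eq:model} is identifiable if and only if $p^{(j)}$ jumps at two or more points.
\end{enumerate}
\end{thm}

By (c), identifiability fails for the symmetric unimodal $C^{2k}$ kernel proportional to $(1-|x|^{2k+1})_+^{2k+2}$. Thus no finite order of smoothness suffices in (b).

For the quantitative results, $p$ is either normal or satisfies the following two conditions, in which $\langle x\rangle=1+|x|$ and $\nu,a,\beta>0$.
\begin{itemize}
\item[(H)] $p$ is $C^\infty$, $p(x)\ge c\langle x\rangle^{-1-\nu}$, $|p^{(j)}(x)|\le C_j\langle x\rangle^{-1-\nu-j}$ for all $j\ge0$, and $xp'(x)/p(x)\to-1-\nu$ as $|x|\to\infty$.
\item[(S)] $\phi$ has no real zero, and $-\log|\phi(t)|\sim a|t|^\beta$ as $|t|\to\infty$.
\end{itemize}
Condition (S) is a weak form of supersmoothness. Symmetry is not required.

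The $Z_i$ are independent with density $f$. Fix $0<\sigma_-<\sigma_+$, $M,B>0$, $\alpha_-\in(0,1)$ and an integer $s\ge0$. Let $\G$ consist of all $(\sigma,G)$ with $\sigma\in[\sigma_-,\sigma_+]$ and $G$ a probability measure on $[-M,M]$. Let $\G_s\subset\G$ consist of those of the form \eqref{eq:model} with $\alpha\ge\alpha_-$, $g\in C^s(\RR)$ and $\|g^{(s)}\|_\infty\le B$.

\section{Estimation of the null scale}\label{S:scale}

Write $\Pb(R)=\mathsf P(|X|>R)$ and $L_n=\log n/\log\log n$. For $\beta>1$ let $\beta'=\beta/(\beta-1)$ and $\gamma=\int_0^1y^{\beta-1}(1-y^2)^{-1/2}\,dy$. Define
\begin{equation}\label{eq:Rn}
R_n=\begin{cases}(2a/\pi)\log\log n,&\beta=1,\\
\beta'(a/\gamma)^{1/\beta}(\beta'L_n/2)^{1/\beta'},&\beta>1.\end{cases}
\end{equation}

\begin{thm}\label{thm:scale}
Assume (H) and (S), and let $\G_s\subset\Theta\subset\G$. If $\beta\ge1$, then
\[ \inf_{\hat\sigma}\sup_{\Theta}\E\Bigl(\frac{\hat\sigma}{\sigma}-1\Bigr)^2=\frac{1+o(1)}{n\nu^2\Pb(R_n)}. \]
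If $\beta<1$, the left side is of exact order $1/n$. The lower bounds hold even when $\mu$ and $\alpha$ are known.
\end{thm}

See Appendix~\ref{A:scale} for a proof. The score for $\log\sigma$ tends to $\nu$ in the tails, so $n\nu^2\Pb(R_n)$ is asymptotically the Fisher information in the z-scores beyond $\pm\sigma R_n$. The theorem says that a change in $g$ can imitate a change in $\sigma$ up to that distance, but no farther.

\medskip\noindent\emph{The estimator.} Choose a rapidly decaying function $\rho$ with integral one, solve $p*\kappa=\rho$, and put
\begin{equation}\label{eq:T0}
T_0(z)=\int_{|y|>R}\kappa(y-z)\,dy,\qquad
w(u):=\E T_0(u+X)=\int_{|y|>R}\rho(y-u)\,dy.
\end{equation}
The function $T_0$ resembles the indicator of $\{|z|>R\}$, but its mean $w(u)$ is almost zero for every bounded effect $u$. Let $T=T_0-T_1$, where $T_1$ is a small correction needed only when $\beta>1$. Appendix~\ref{A:T} specifies $\rho$ and $T_1$. Define
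\begin{equation}\label{eq:est}
m_n(\xi)=\frac1n\sum_{i=1}^nT(Z_i/\xi),\qquad
\hat\sigma=\text{the smallest minimizer of $|m_n|$ on }[\sigma_-/2,2\sigma_+].
\end{equation}
For $\beta<1$ we take $R$ to be a large constant. For $\beta\ge1$ we take $R=\theta^2R_n$ with $\theta\in(1,2)$. In that case $\hat\sigma$ does not depend on $M$, $B$ or $s$, and its risk is asymptotically $\theta^{2\nu}$ times the minimax risk. The proof also shows that, along any parameter sequence in $\G$,
\begin{equation}\label{eq:clt}
\nu\{n\Pb(R)\}^{1/2}(\hat\sigma/\sigma-1)\to{\sf N}(0,1)\quad\text{in distribution}.
\end{equation}
This gives asymptotic confidence intervals for $\sigma$ without estimating $G$.

\section{Estimation of the remaining parameters}\label{S:rest}

Let $K_n=(\log n)^{1/\beta}$ if $\beta\le1$, and $K_n=L_n$ if $\beta>1$ or $p$ is normal. By the minimax rate we mean the exact order of the minimax root mean squared error.

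\begin{thm}\label{thm:rest}
Let $p$ be normal, or satisfy (H) and (S). Over $\G_s$, the minimax rates are $K_n^{-s}$ for $g$ in supremum norm, $K_n^{-s-1}$ for $\alpha$, and $K_n^{-s-2}$ for $\mu$. If $p$ is normal, the minimax rate for $\sigma$ is $K_n^{-s-3}$. One minimum distance estimator attains all these rates.
\end{thm}

The proof is in Appendix~\ref{A:rest}. The successive powers for $\alpha$, $\mu$ and $\sigma$ follow the pattern found by Cai and Jin (2010) over classes defined by Fourier decay. There the base is $(\log n)^{1/2}$, and bounded support raises it to $\log n/\log\log n$. Meister (2007) found this effect of bounded support in density deconvolution.

\section{Examples}\label{S:examples}

\subsection{Student-t kernels}

The Student-t density with $\nu$ degrees of freedom satisfies (H). Its characteristic function is a multiple of $|t|^{\nu/2}\mathcal K_{\nu/2}(\sqrt\nu|t|)$, where $\mathcal K$ is the modified Bessel function, so (S) holds with $\beta=1$ and $a=\sqrt\nu$. Also $\Pb(R)\sim2(\sqrt\nu/R)^\nu/\{\nu\,\mathrm B(\nu/2,1/2)\}$, where $\mathrm B$ is the beta function. The minimax risk in Theorem~\ref{thm:scale} is therefore asymptotic to
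\[ \frac{\mathrm B(\nu/2,1/2)}{2\nu n}\Bigl(\frac{2\log\log n}{\pi}\Bigr)^{\nu}. \]
For the Cauchy kernel this is $(\log\log n)/n$. By contrast, the rates for $\alpha$ and $\mu$ are $(\log n)^{-s-1}$ and $(\log n)^{-s-2}$.

\subsection{Stable kernels}

Let $\phi(t)=\exp(-|t|^\beta)$ with $0<\beta<2$. The classical tail expansions of $p$ and its derivatives give (H) with $\nu=\beta$, and $\Pb(R)\sim(2/\pi)\Gamma(\beta)\sin(\pi\beta/2)R^{-\beta}$. The scale is root-$n$ estimable over $\Theta$ exactly when $\beta<1$. For $1<\beta<2$ the minimax risk is asymptotic to
\[ \frac{\pi(\beta')^{\beta}}{2\beta^2\gamma\,\Gamma(\beta)\sin(\pi\beta/2)}\cdot\frac{(\beta'L_n/2)^{\beta-1}}{n}. \]

\section{Discussion}

The normal and Student-t kernels play the same role in the identifiability argument of Martin and Tokdar, but they lead to very different estimation problems. Under the normal kernel the error in $\sigma$ is logarithmic and depends on the smoothness of $g$. Under a Student-t kernel it is nearly parametric, and neither the atom nor the smoothness of $g$ changes even the leading constant.

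Since $R_n$ grows very slowly, Theorem~\ref{thm:scale} should not be read as a numerical approximation at ordinary sample sizes. It also relies on the tails of $p$ being correctly specified. We have not obtained exact constants in Theorem~\ref{thm:rest}, and we do not know whether the predictive recursion estimates of Martin and Tokdar attain these rates.

\appendix

\section{Proof of Theorem~\ref{thm:id}}\label{A:id}

Write $G^*(t)=\int e^{itu}\,G(du)$, and likewise for functions. Suppose $p_{\sigma_1}*G_1=p_{\sigma_2}*G_2$, with both $G_i$ supported in $[-M,M]$. If $\sigma_1=\sigma_2$, the entire functions $G_1^*$ and $G_2^*$ agree near zero, so $G_1=G_2$. It thus suffices to identify $\sigma$.

(a) Let $Q$ be the quantile function of $p$. The quantile function of $p_{\sigma_i}*G_i$ is within $M$ of $\sigma_iQ$. Hence $|\sigma_1-\sigma_2||Q|\le2M$, and $Q$ is unbounded.

(b) By (a) we may assume that $p\in C_c^\infty$. Then $\phi$ is entire and decays faster than every power on $\RR$. Suppose, after rescaling, that $\sigma_1=1$ and $\sigma_2=c<1$. By the Riemann--Lebesgue lemma, as used by Martin and Tokdar, $|G_2^*(t)|\ge\alpha_2/2$ for $t\ge t_0$. So $|\phi(t)|\ge(\alpha_2/2)|\phi(ct)|$ for such $t$. Choose $t_1\ge t_0$ with $\phi(t_1)\ne0$. Then $|\phi(c^{-k}t_1)|\ge(\alpha_2/2)^k|\phi(t_1)|$ for all $k$, which contradicts the decay of $\phi$.

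(c) As a distribution, $D^{j+1}p=\sum_ic_i\delta_{x_i}+v$, where the $c_i$ are nonzero and $v$ is bounded with compact support. The atoms of $D^{j+1}f$ are the points $\mu+\sigma x_i$. If there are at least two, the diameter of this set determines $\sigma$. If there is only one, let $U$ be the uniform law on $[-L,L]$ and put $S=U+\epsilon\operatorname{sign}(c_1)D^{j+1}\delta_0$. Fix $\sigma_1\ne\sigma_2$. For large $L$, $U*p_{\sigma_i}=1/(2L)$ on the support of $p_{\sigma_i}$. Hence for small $\epsilon>0$ both $G_1=S*p_{\sigma_2}$ and $G_2=S*p_{\sigma_1}$ are probability measures of the form \eqref{eq:model}. They satisfy $p_{\sigma_1}*G_1=p_{\sigma_2}*G_2$. \qed

\section{Three analytic lemmas}

From now on $c$ and $C$ denote positive constants that may change from line to line. They depend neither on $n$ nor on the parameter in $\G$, and $n$ is assumed large. Fix an even $C^\infty$ function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and let $\zeta_K$ have transform $\chi(t/K)$. \emph{The strip} means $\{t\in\mathbb C:|\im t|\le1\}$.

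Let $\A$ be the space of functions with $\|h\|=\sup_x\langle x\rangle^{1+\nu}|h(x)|<\infty$. We use the elementary bounds
\[ \|h_1*h_2\|\le C\|h_1\|\,\|h_2\|,\qquad \|h\|\le C\sum_{j\le\lceil1+\nu\rceil}\|(h^*)^{(j)}\|_1. \]
Put $\dot p=\partial_\sigma p_\sigma|_{\sigma=1}=-(xp)'$. Under (H), $\dot p\in\A$, its transform is $t\phi'(t)$, and $\dot p/p\to\nu$ at infinity. Integrating over $|x|>y$ gives
\begin{equation}\label{eq:rv}
y\{p(y)+p(-y)\}\sim\nu\Pb(y)\asymp y^{-\nu}.
\end{equation}
In particular $\Pb$ is regularly varying with index $-\nu$.

\begin{lem}\label{lem:calc}
Assume (H) and (S).
\begin{enumerate}
\item[(a)] $\phi$ is $C^\infty$ off the origin. For $|t|\ge1$, $j\ge0$ and $\epsilon>0$,
\[ |\phi^{(j)}(t)|\le C_{j,\epsilon}e^{-(a-\epsilon)|t|^\beta},\qquad |(1/\phi)^{(j)}(t)|\le C_{j,\epsilon}e^{(a+\epsilon)|t|^\beta}. \]
\item[(b)] $\chi/\phi$ is the transform of a function $p^\sharp$ with $p^\sharp\in\A$ and $x(p^\sharp)'\in\A$.
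\item[(c)] Let $a_1<a$. If $E$ is entire and $|E(t)|\le\epsilon\exp(a_1|\re t|^\beta)$ on the strip, then $\phi E=h^*$ with $\|h\|\le C\epsilon$.
\item[(d)] If $\rho$ decays faster than every power and $|\rho^*(t)|\le Ce^{-a_1|t|^\beta}$ for some $a_1>a$, then $\rho=p*\kappa$ for a continuous $\kappa\in\A$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Up to sign, $t^J\phi^{(J)}$ is the transform of $D^J(x^Jp)\in L^1$. So each $\phi^{(J)}$ is continuous off zero and bounded on $|t|\ge1$. On a unit interval the Landau--Kolmogorov inequality gives
\[ \sup|\phi^{(j)}|\le C(\sup|\phi|)^{1-j/J}(\sup|\phi|+\sup|\phi^{(J)}|)^{j/J}. \]
Taking $J$ large proves the first bound. The second follows because $\phi\cdot(1/\phi)^{(j)}$ is a polynomial in the ratios $\phi^{(i)}/\phi$.

(b) We follow the classical proof of Wiener's lemma. For small $\epsilon$, the function $e=\zeta_{2\epsilon}-p*\zeta_{2\epsilon}\in\A$ has $\|e\|_1\le1/2$. Its $j$-fold convolution $e_j$ satisfies $\|e_j\|\le j^{2+\nu}2^{1-j}\|e\|$, because one of $j$ numbers summing to $x$ has modulus at least $|x|/j$. Thus $\zeta_\epsilon+\zeta_\epsilon*\sum_{j\ge1}e_j$ lies in $\A$, and its transform is $\chi(t/\epsilon)/\phi$. Adding $C_c^\infty$ functions shows that $\chi/\phi$ and $\chi(t/2)/\phi$ are transforms of members of $\A$. Finally, $-(xp^\sharp)'$ has transform
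\[ t(\chi/\phi)'=t\chi'/\phi-(\chi/\phi)\cdot\{\chi(t/2)/\phi\}\cdot t\phi', \]
so it too belongs to $\A$.

(c) Write $\phi E=\phi\cdot\chi E+(1-\chi)\phi E$. Bound the derivatives of $E$ by Cauchy's estimate and use (a).

(d) All derivatives of $\rho^*$ are bounded, so the interpolation in (a) applies to $\rho^*$. Take $\kappa$ to be $p^\sharp*\rho$ plus the inverse transform of $(1-\chi)\rho^*/\phi$.
\end{proof}

The next construction is a continuous analogue of the flat filters of Daubechies (1988).

\begin{lem}\label{lem:flat}
Fix $\eta>0$. For every large integer $m$ there is a real even function $H_m$, supported in $[-\eta,\eta]$, such that $\Xi_m=1-H_m^*$ satisfies
\[ |\Xi_m(t)|\le\min\{e^\eta,(C|t|/m)^{2m}\}\ \text{ on the strip},\qquad
0\le H_m^*(t)\le\min\{1,(Cm/|t|)^{2m}\}\ \text{ on }\RR. \]
Consequently $\int H_m=1$, $H_m(0)\ge cm$, and $\|H_m^{(j)}\|_\infty\le C_jm^{j+1}$ for each fixed $j$.
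\end{lem}

\begin{proof}
Let
\[ \Xi_m(t)=N_m^{-1}\int_0^{\eta t/(4m)}y^{2m-1}(\sin y/y)^{4m}\,dy, \]
where $N_m$ is the same integral over $(0,\infty)$. The interval $[1/2,1]$ shows that $N_m\ge c^m$. The function $\Xi_m$ is even, entire of exponential type at most $\eta$, and takes values in $[0,1]$ on $\RR$. It is therefore bounded by $e^\eta$ on the strip. The other bounds follow from $|\sin y/y|\le e^{|\im y|}$ and, for real $y$, $|\sin y/y|\le1/|y|$. The Paley--Wiener theorem gives the support, and Fourier inversion gives the last assertions.
\end{proof}

For $\beta>1$ we need the Ullman density and its logarithmic potential (Saff and Totik 1997):
\[ v(t)=\frac\beta\pi\int_{|t|}^1\frac{y^{\beta-1}\,dy}{\sqrt{y^2-t^2}}\quad(|t|\le1),\qquad V(z)=\int_{-1}^1\log|1-z/t|\,v(t)\,dt. \]

\begin{lem}\label{lem:ull}
Extended by zero, $v$ is a continuous probability density with $\pi v(0)=\beta'$. On $\RR$, $V(x)$ increases with $|x|$, and $V(x)\le\gamma|x|^\beta$ with equality on $[-1,1]$. Uniformly in $x\in\RR$,
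\begin{equation}\label{eq:V}
0\le V(x\pm i\delta)-V(x)=\pi\delta v(x)+o(\delta),\qquad\delta\downarrow0.
\end{equation}
\end{lem}

\begin{proof}
We have $v(t)=(\beta/\pi)\int_0^{\sqrt{1-t^2}}(t^2+y^2)^{\beta/2-1}\,dy$, which gives continuity and the value at zero. By definition $v$ mixes the arcsine laws on $[-y,y]$ with weight $\beta y^{\beta-1}$. The potential of the arcsine law then gives
\[ V(x)=\int_0^{\min(1,|x|)}\beta y^{\beta-1}\operatorname{arccosh}(|x|/y)\,dy. \]
With upper limit $|x|$ this integral equals $\gamma|x|^\beta$, by parts. Finally, the difference in \eqref{eq:V} is the convolution of $v$ with $\frac12\log(1+\delta^2/x^2)$, which is $\pi\delta$ times an approximate identity.
\end{proof}

\section{Proof of Theorem~\ref{thm:scale}}\label{A:scale}

For $\beta\ge1$ we fix $\theta\in(1,2)$ in the upper bound and $\theta\in(0,1)$ in the lower bound, and put $R=\theta^2R_n$ and $a_1=\theta a$. If $\beta=1$, let $b=2a_1/\pi$ and $k=\lfloor L_n\rfloor$, so that $R=\theta b\log\log n$. If $\beta>1$, let $k=\lfloor\theta\beta'L_n/2\rfloor$ and $A=(\gamma k/a_1)^{1/\beta}$. Then
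\begin{equation}\label{eq:scal}
RA/k\to\theta\beta',\qquad k^{k/\beta'}=n^{\theta/2+o(1)},\qquad kV(t/A)\le a_1|t|^\beta\quad(t\in\RR),
\end{equation}
with equality in the last relation on $[-A,A]$. In both cases $R=o(k)$ and $C^k=n^{o(1)}$, and $e^{-ck}$ is smaller than every power of $1/\log n$.

\subsection{The estimating function}\label{A:T}

We choose a real $\rho$ with integral one that satisfies Lemma~\ref{lem:calc}(d), and then $T_1$, so that
\begin{equation}\label{eq:bias}
\sup_{|u|\le M/\sigma_-}|\E T(u+X)|\le Cn^{-1/2-c}.
\end{equation}

\emph{Case $\beta<1$.} Fix $\beta_1\in(\beta,1)$. Let $\rho$ be the density of $\sum_jj^{-1/\beta_1}U_j$, with the $U_j$ independent and uniform on $[-1,1]$. It has compact support, and $|\rho^*(t)|\le\prod_j\min(1,j^{1/\beta_1}/|t|)\le Ce^{-c|t|^{\beta_1}}$. With $T_1=0$ and $R$ a large constant, the left side of \eqref{eq:bias} vanishes.

\emph{Case $\beta=1$.} Let $\rho(x)\propto\exp\{-\cosh(x/b)\}$ and $T_1=0$. A contour shift gives $|\rho^*(t)|\le C_ye^{-y|t|}$ for every $y<\pi b/2=\theta a$. For bounded $u$ we have $w(u)\le C\exp\{-c(\log n)^\theta\}$, which gives \eqref{eq:bias}.

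\emph{Case $\beta>1$.} There is a nonzero entire function $\Phi$ with $|\Phi(x+iy)|\le C\exp(-c|x|^\beta+C|y|^\beta)$; see Gel'fand and Shilov (1968, Chapter~IV). Translate it along $\RR$ so that $\Phi(0)\ne0$, form $\Phi(z)\overline{\Phi(-\bar z)}$, normalize and dilate. This produces the transform of a real $\rho$ with integral one and
\[ |\rho^*(x+iy)|\le C\exp(-3a|x|^\beta+C|y|^\beta). \]
A contour shift gives $|\rho(x)|\le C\exp(-c|x|^{\beta'})$.

Fix a small $\delta>0$. In the integral defining $w$, invert $\rho^*$ along $\im t=-\delta A$ when $y>R$, and along $\im t=\delta A$ when $y<-R$. Integration in $y$ gives
\[ w(u)=\int e^{itu}\,\Lambda(dt),\qquad |\Lambda|(dt)\le e^{-R\delta A}|\rho^*(t)|\,|dt|, \]
for a complex measure $\Lambda$ on these two lines.

Let $P$ be a polynomial of degree at most $k$ with $|P(t)|\le e^{a_1|t|^\beta}$ on $[-A,A]$. The function $\log|P(t)|-kV(t/A)$ is subharmonic off this interval, bounded above at infinity, and nonpositive on the interval. Hence it is nonpositive everywhere. At $t=A(x\pm i\delta)$, Lemma~\ref{lem:ull}, \eqref{eq:scal} and $3a/a_1>3/2$ give
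\[ k^{-1}\log\bigl|P(t)\rho^*(t)e^{-R\delta A}\bigr|\le-\tfrac12\gamma|x|^\beta+\delta\{\pi v(x)-\theta\beta'\}+o(\delta)+o_n(1). \]
The term in braces is bounded, and is below a negative constant near $x=0$. So for small fixed $\delta$ the right side is at most $-c-\gamma|x|^\beta/4$. Therefore $|\int P\,d\Lambda|\le e^{-ck}$.

By the Hahn--Banach and Riesz theorems there is a complex measure $\Lambda_1$ on $[-A,A]$ with $\int e^{a_1|t|^\beta}\,d|\Lambda_1|\le e^{-ck}$ and the same moments as $\Lambda$ through order $k$. Define
\[ T_1(z)=\chi(zn^{-1/\nu})\,\re\int\frac{e^{itz}}{\phi(t)}\,\Lambda_1(dt). \]
Since $a_1>a$, we have $\|T_1\|_\infty+\|T_1'\|_\infty\le e^{-ck}$. The cutoff changes $\E T_1(u+X)$ by $O(1/n)$. Taylor's formula and the equality of moments give, for bounded $u$,
\[ |\E T(u+X)|\le\int\frac{|ut|^k}{k!}e^{|ut|}\,(|\Lambda|+|\Lambda_1|)(dt)+\frac Cn\le\frac{C^kk^{k/\beta}}{k!}+\frac Cn=n^{-\theta/2+o(1)}. \]
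This proves \eqref{eq:bias}.

\subsection{The upper bound}

Since $\kappa\in\A$, $\int\kappa=1$ and $T_0'(z)=\kappa(R-z)-\kappa(-R-z)$,
\begin{equation}\label{eq:Tb}
|T_0(z)-1\{|z|>R\}|\le C\langle|z|-R\rangle^{-\nu},\qquad|T_0'(z)|\le C\langle|z|-R\rangle^{-1-\nu}.
\end{equation}
If $d\in\A$ and $\int d=0$, it follows that, as $R\to\infty$,
\begin{equation}\label{eq:Td}
\int T_0\,d=\int_{|x|>R}d+o(R^{-\nu})\|d\|.
\end{equation}
Indeed, on $|x|>R/2$ use the first bound in \eqref{eq:Tb}. On $|x|\le R/2$ write $T_0(x)=T_0(0)+O(|x|R^{-1-\nu})$. There $T_0(0)=O(R^{-\nu})$, the integral of $d$ is $O(R^{-\nu})\|d\|$, and the integral of $|xd|$ is $o(R)\|d\|$.

Let $m(\xi)=\E m_n(\xi)=\int T(x)\xi f(\xi x)\,dx$. Then $m'(\xi)=\int Td_\xi$, where $d_\xi(x)=\{xf(\xi x)\}'$ is bounded in $\A$ and has integral zero. Its integral over $|x|>R$ is $-R\{f(\xi R)+f(-\xi R)\}$. Also $f/p_\sigma\to1$ at infinity, uniformly on $\G$. By \eqref{eq:rv}, \eqref{eq:Tb} and \eqref{eq:Td}, uniformly on $\G$ and in $\xi\in[\sigma_-/2,2\sigma_+]$,
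\begin{equation}\label{eq:slope}
m'(\xi)=-\{1+o(1)\}\,\nu\Pb(R)\,\xi^{-1}(\sigma/\xi)^\nu,\qquad \E T(Z/\sigma)^2=\{1+o(1)\}\Pb(R).
\end{equation}
These relations also hold with $T_0$ in place of $T$, for any $R\to\infty$.

Write $W=m_n-m=W_0-W_1$, according to $T=T_0-T_1$, and let $\Delta=\sup|W|$. Let $F$ and $F_n$ be the true and empirical distribution functions. Integration by parts gives $\sup|W_0|\le\|T_0'\|_1\|F_n-F\|_\infty$, which is $O(n^{-1/2})$ in $L^4$ by the Dvoretzky--Kiefer--Wolfowitz inequality. The map $\xi\mapsto T_1(z/\xi)$ is bounded by $e^{-ck}$ and has Lipschitz constant at most $Cn^{1/\nu}$. Hoeffding's inequality on a grid of polynomial size gives
\begin{equation}\label{eq:W1}
\bigl\|\sup|W_1|\bigr\|_{L^4}\le Ce^{-ck}(\log n/n)^{1/2}+C/n.
\end{equation}
Thus $\|\Delta\|_{L^4}\le Cn^{-1/2}$. By \eqref{eq:est}, $|m(\hat\sigma)-m(\sigma)|\le2\Delta+2|m(\sigma)|$. With \eqref{eq:bias} and \eqref{eq:slope} we obtain
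\begin{equation}\label{eq:crude}
\|\hat\sigma-\sigma\|_{L^4}\le CR^\nu n^{-1/2}.
\end{equation}
This proves the upper bound for $\beta<1$, where $R$ is fixed.

Now let $\beta\ge1$, and consider the identity
\begin{equation}\label{eq:exp}
m(\sigma)-m(\hat\sigma)=m_n(\sigma)-m_n(\hat\sigma)+W(\hat\sigma)-W(\sigma).
\end{equation}
Unless $\Delta\ge cR^{-\nu}$, the function $m_n$ changes sign and $m_n(\hat\sigma)=0$. As $T$ is bounded, $\E m_n(\hat\sigma)^2\le CR^{4\nu}/n^2$. Next, $|zT_0'(z)|\le CR$ gives $\E W_0'(\xi)^4\le CR^4/n^2$, and so
\[ \E\{W_0(\hat\sigma)-W_0(\sigma)\}^2\le\E\Bigl\{|\hat\sigma-\sigma|\int W_0'(\xi)^2\,d\xi\Bigr\}\le CR^{\nu+2}n^{-3/2}. \]
Together with \eqref{eq:W1}, this shows that the right side of \eqref{eq:exp} is $m_n(\sigma)$ plus a remainder with second moment $o(\Pb(R)/n)$. By \eqref{eq:slope}, the left side is
\[ \{1+o(1)\}\,\nu\Pb(R)\bigl\{\hat\sigma/\sigma-1+O((\hat\sigma-\sigma)^2)\bigr\}, \]
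and the quadratic term is negligible by \eqref{eq:crude}. Finally $\E m_n(\sigma)^2\sim\Pb(R)/n$ by \eqref{eq:bias} and \eqref{eq:slope}. Hence, uniformly on $\G$,
\[ \E(\hat\sigma/\sigma-1)^2\sim\frac1{n\nu^2\Pb(R)}\sim\frac{\theta^{2\nu}}{n\nu^2\Pb(R_n)}. \]
Letting $\theta\downarrow1$ proves the upper bound. Since $T$ is bounded and $n\Pb(R)\to\infty$, Lindeberg's theorem gives \eqref{eq:clt}.

\subsection{Approximating exponentials by polynomials}

Now $\theta<1$. The following lemma belongs to the theory of weighted polynomial approximation (Lubinsky 2007; Ganzburg 2008), and we prove the version needed here. For $\beta=1$ it uses a generating function of Meixner--Pollaczek type, as do Bizeul and Klartag (2025).

\begin{lem}\label{lem:poly}
Let $\beta\ge1$. There are polynomials $P_u$ of degree less than $k$, depending continuously on $u\in[-R,R]$, such that on the strip
\[ |e^{iut}-P_u(t)|\le\exp(-k^c+a_1|\re t|^\beta). \]
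\end{lem}

\begin{proof}
Let $\beta=1$. For $|z|<1$ expand
\[ \Bigl(\frac{1+z}{1-z}\Bigr)^{ibt}=\sum_{j\ge0}Q_j(t)z^j, \]
where $Q_j$ is a polynomial of degree at most $j$. The argument of $(1+z)/(1-z)$ lies in $(-\pi/2,\pi/2)$. For $j\ge1$, Cauchy's estimate on $|z|=j/(j+1)$ therefore gives $|Q_j(t)|\le C(j+1)^be^{a_1|\re t|}$ on the strip. At $z=\tanh(u/2b)$ the series equals $e^{iut}$, and $1-|z|\ge e^{-R/b}=k^{-\theta+o(1)}$. Let $P_u$ be the sum over $j<k$. The remaining terms satisfy the stated bound for any $c<1-\theta$.

Let $\beta>1$, and let $x_j$ be the $j/k$ quantile of $v$. Put
\[ \Omega(z)=\exp\Bigl\{-k\int v(t)\log|t|\,dt\Bigr\}\prod_{j=1}^k(z-x_j). \]
The distribution functions of $v$ and of the nodes differ by at most $1/k$. Integration by parts gives
\begin{equation}\label{eq:Om}
\bigl|\log|\Omega(z)|-kV(z)\bigr|\le2/|\im z|.
\end{equation}
Let $P_u$ interpolate $e^{iut}$ at the points $Ax_j$. For $|\im t|<\delta A$, Hermite's formula gives
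\[ e^{iut}-P_u(t)=\frac{\Omega(t/A)}{2\pi i}\int\frac{e^{iuAz}\,dz}{\Omega(z)(z-t/A)}, \]
where the integral is over the positively oriented boundary of $\{|\im z|<\delta\}$.

Fix $\theta_1\in(\theta,1)$. On the contour $|e^{iuAz}|\le\exp(k\theta_1\beta'\delta)$, by \eqref{eq:scal}. For small fixed $\delta$ we also have $V(z)>\theta_1\beta'\delta$ there. Near $\re z=0$ this follows from \eqref{eq:V} and $\pi v(0)=\beta'$, and elsewhere from $V(z)\ge V(\re z)$. Since $V(z)\sim\log|z|$ at infinity, in fact $V(z)-\theta_1\beta'\delta\ge c\log(2+|z|)$ on the contour. By \eqref{eq:Om}, the integral is at most $e^{-ck}$ in modulus for $t$ in the strip.

For such $t$ and any fixed $\delta_1>0$, we have $|\Omega(t/A)|\le|\Omega(\re t/A+i\delta_1)|$ for large $n$, because the nodes are real. By \eqref{eq:V}, \eqref{eq:scal} and \eqref{eq:Om}, it follows that $|\Omega(t/A)|\le\exp\{a_1|\re t|^\beta+o(k)\}$.
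\end{proof}

\subsection{The lower bound}\label{A:low}

Let $\eta=M/8$. Fix $\sigma_0\in(\sigma_-,\sigma_+)$ and $G_0=\alpha_0\delta_0+g_0$ with $\alpha_0\in(\alpha_-,1)$. Take $g_0$ smooth, supported in $[-M/2,M/2]$, positive on $[-2\eta,2\eta]$, and with $\|g_0^{(s)}\|_\infty\le B/2$. By a change of units assume $\sigma_0=1$. Put $f^0=p*G_0$ and $q=\dot p*G_0$. First let $\beta\ge1$. We construct a perturbation $h$ of $g_0$ for which $p*h$ is close to $q$.

\emph{Step 1: deconvolving $q$.} If $h_1$, $h_2$, $xh_1'$ and $xh_2'$ belong to $\A$, then
\[ (h_1*h_2)(x)=h_1(x)\int h_2+h_2(x)\int h_1+o(|x|^{-1-\nu}). \]
To see this, apply the mean value theorem on the regions $|y|\le|x|/2$ and $|x-y|\le|x|/2$ of the convolution integral. The rest contributes $O(|x|^{-1-2\nu})$. Since $\int q=0$ and $\int p^\sharp=1$, the function $\lambda_0=p^\sharp*q$ satisfies
\begin{equation}\label{eq:lam}
\lambda_0(x)=\{\nu+o(1)\}p(x),\qquad|x|\to\infty.
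\end{equation}
Let $S^\beta=(4\nu/a)\log R$, and define $\lambda_1^*=\{\chi(t/S)-\chi(t)\}q^*/\phi$ and $r_1^*=\{1-\chi(t/S)\}q^*$. With $\lambda=\lambda_0+\lambda_1$ we have $q=p*\lambda+r_1$. Since $q^*=t\phi'G_0^*$, Lemma~\ref{lem:calc}(a) gives
\[ \|r_1\|\le Ce^{-aS^\beta/4}=CR^{-\nu},\qquad|\lambda_1(x)|\le C_jR\langle x\rangle^{-j}\quad\text{for every }j. \]

\emph{Step 2: a polynomial.} Let $P=\int_{-R}^RP_u\lambda(u)\,du$ and $r=p*(\lambda_01\{|\cdot|>R\})$. Step~1, Lemma~\ref{lem:poly} and Lemma~\ref{lem:calc}(c) show that
\begin{equation}\label{eq:res}
q^*-\phi P=r^*+e^*,\qquad\|e\|\le CR^{-\nu}.
\end{equation}
Evaluation at zero gives $P(0)=O(R^{-\nu})$. So \eqref{eq:res} remains true after replacing $P$ by $P-P(0)$, which we do. On the strip $|P(t)|\le\exp\{a_1|\re t|^\beta+o(k)\}$, because $R=o(k)$.

\emph{Step 3: compact support.} Let $h$ be the real part of the inverse transform of $PH_k^*$. It is a combination of derivatives of $H_k$, so it is supported in $[-\eta,\eta]$, and $\int h=0$. Fix $a_2\in(a_1,a)$. By Lemma~\ref{lem:flat}, treating $|t|\le ck$ and $|t|>ck$ separately,
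\[ |P(t)\Xi_k(t)|\le\exp(-ck+a_2|\re t|^\beta) \]
on the strip. Lemma~\ref{lem:calc}(c) and \eqref{eq:res} now give
\begin{equation}\label{eq:res2}
\|q-p*h-r\|\le CR^{-\nu}.
\end{equation}
On $[-k^{1/\beta},k^{1/\beta}]$ we have $|P|\le C^k$. Chebyshev's growth bound then gives $|P(t)|\le C^k(1+|t|k^{-1/\beta})^k$ on $\RR$. Fourier inversion and Lemma~\ref{lem:flat} yield
\begin{equation}\label{eq:h}
\|h\|_\infty+\|h^{(s)}\|_\infty\le C^kk^{(1-1/\beta)k}\le n^{\theta/2+o(1)}.
\end{equation}

\emph{Step 4: the remaining information.} Let $r_0=p*(p1\{|\cdot|>R\})$, so that $\int r_0=\Pb(R)$. By \eqref{eq:lam}, $|r|\le\{\nu+o(1)\}r_0$. We claim that $r_0\le\{1+o(1)\}f^0$ uniformly. For $|x|\le R/2$ we have $r_0(x)\le CR^{-1-\nu}\Pb(R)=o(f^0(x))$. For $|x|>R/2$, the region $|x-y|\le|x|/2$ contributes at most $\{1+o(1)\}p(x)$ to $r_0(x)$, by the mean value theorem. The rest contributes at most $Cp(x)\Pb(R)$. This proves the claim, and with \eqref{eq:res2} it gives
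\begin{equation}\label{eq:info}
\int(q-p*h)^2/f^0\le\{1+o(1)\}\nu^2\Pb(R).
\end{equation}

\emph{Step 5: a parametric submodel.} Let $\delta_n=n^{-(1+\theta)/4}$, and put $f^\delta=p_{1+\delta}*(G_0-\delta h)$ for $|\delta|\le\delta_n$. By \eqref{eq:h} these parameters lie in $\G_s$, and they all have the same $\mu$ and $\alpha$. By (H) and \eqref{eq:h},
\[ \|f^\delta-f^0\|+\|\partial_\delta f^\delta-(q-p*h)\|\le C\delta_n(1+\|h\|_\infty)\le n^{-c}. \]
So by \eqref{eq:info} the Fisher information is at most $I=\{1+o(1)\}\nu^2\Pb(R)$ throughout the submodel. The van Trees inequality with a squared cosine prior (Gill and Levit 1995) bounds the maximum mean squared error for $\delta$ below by $(nI+\pi^2/\delta_n^2)^{-1}$. Here $\delta_n^{-2}=o(nI)$ and $\Pb(R)\sim\theta^{-2\nu}\Pb(R_n)$. Letting $\theta\uparrow1$ proves the lower bound.

For $\beta<1$, the same inequality with $h=0$ and a small fixed $\delta_n$ gives the bound $c/n$. \qed

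\section{Proof of Theorem~\ref{thm:rest}}\label{A:rest}

\subsection{The upper bounds}

Take a countable subset of $\G_s$ whose distribution functions are dense in supremum norm. Choose its first member whose distance from $F_n$ is within $1/n$ of the infimum. With probability at least $1-2\exp(-cn^{1/3})$, the fitted and true distribution functions are within $n^{-1/3}$. The parameters are bounded on $\G_s$. It therefore suffices to compare two members of $\G_s$ with $\|F_1-F_2\|_\infty\le n^{-1/3}$ and $\sigma_1\ge\sigma_2$.

In this appendix $v$ denotes a variance, and $N_v={\sf N}(0,v)$. Put $v=\sigma_1^2-\sigma_2^2$ for the normal kernel and $v=0$ otherwise. Let $\Gamma=(G_1*N_v-G_2)^*$. We claim that for some $K\asymp K_n$,
\begin{equation}\label{eq:Gam}
\sup_{|t|\le2K}|\Gamma(t)|\le K^{-s-1}.
\end{equation}

\emph{Kernels satisfying (H) and (S).} Use $T_0$ with $R=\log n$, so that $|w(u)|\le C/n$ for bounded $u$. The means of $T_0(Z/\sigma_2)$ under $F_1$ and $F_2$ differ by at most $Cn^{-1/3}$. By \eqref{eq:slope}, $\sigma_1-\sigma_2\le CR^\nu n^{-1/3}\le n^{-1/4}$. Hence $p_{\sigma_1}*(G_1-G_2)$ has distribution function bounded by $Cn^{-1/4}$. Truncate its transform at $|x|=n^{1/8}$ and integrate by parts to get
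\[ |\phi(\sigma_1t)\Gamma(t)|\le C\langle t\rangle n^{-1/8}+Cn^{-\nu/8}. \]
By (S), $|\Gamma(t)|\le n^{-c_1}$ for $|t|\le c(\log n)^{1/\beta}$ and some $c_1>0$. This proves \eqref{eq:Gam} when $\beta\le1$.

When $\beta>1$, apply Chebyshev's growth bound to the Taylor polynomial of $\Gamma$ of degree $\ell-1$, starting from $[-1,1]$. For $|t|\le2K$ it gives
\[ |\Gamma(t)|\le(4K)^\ell(n^{-c_1}+4M^\ell/\ell!). \]
Take $\ell=\lfloor cL_n\rfloor$ with $c$ small, and $K=\ell/(8eM)$.

\emph{The normal kernel.} We compare moments by Hermite polynomials, as in Wu and Yang (2020). Under $F_1$ and $F_2$, the means of $\sigma_2^j\mathrm{He}_j(Z/\sigma_2)$ are the $j$th moments of $G_1*N_v$ and $G_2$. Since $|F_1(z)-F_2(z)|\le Cn^{-1/6}e^{-cz^2}$, integration by parts bounds their difference by $(Cj)^jn^{-1/6}$. This is at most $n^{-1/12}$ for $j\le\ell=2\lfloor cL_n\rfloor$, if $c$ is small. Both moments of the even order $\ell$ are then at most $M^\ell+1$. Hence
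\[ |\Gamma(t)|\le n^{-1/12}e^{|t|}+2(M^\ell+1)|t|^\ell/\ell!, \]
and \eqref{eq:Gam} holds with $K$ a small multiple of $\ell$.

\emph{Separating the atom.} Let $\omega$ have transform $\chi(t)-\chi(2t)$, so that all its moments vanish. By \eqref{eq:Gam}, the integral of $u\mapsto\omega(K(x-u))$ against $G_1*N_v-G_2$ is $O(K^{-s-1})$, uniformly in $x$. By Taylor's formula, so are its integrals against $g_1*N_v$ and $g_2$. With $d=K(\mu_1-\mu_2)$ and $y=vK^2$, we obtain
\begin{equation}\label{eq:atom}
\|\alpha_1\,\omega*N_y-\alpha_2\,\omega(\cdot+d)\|_\infty\le CK^{-s-1}.
\end{equation}

Consider any sequence of such pairs as $n\to\infty$. Since $\alpha_2\ge\alpha_-$, \eqref{eq:atom} forces first $y$ and then $d$ to stay bounded. Every limit point satisfies $\alpha_1e^{-yt^2/2}=\alpha_2e^{-idt}$ on an interval. Thus $(\alpha_1-\alpha_2,d,y)\to0$. The function in \eqref{eq:atom} equals
\[ (\alpha_1-\alpha_2)\omega-\alpha_2d\,\omega'+\tfrac12\alpha_1y\,\omega''+O(d^2+y^2), \]
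and $\omega,\omega',\omega''$ are linearly independent. Hence $|\alpha_1-\alpha_2|+|d|+y\le CK^{-s-1}$. This gives the rates for $\alpha$ and $\mu$, and for $\sigma$ in the normal case.

These bounds and \eqref{eq:Gam} imply $|g_1^*-g_2^*|\le CK^{-s-1}$ on $[-2K,2K]$. So $\|\zeta_K*(g_1-g_2)\|_\infty\le CK^{-s}$. Since $\|g_i-\zeta_K*g_i\|_\infty\le CK^{-s}$, the rate for $g$ follows.

\subsection{The lower bounds}

Use $(\sigma_0,G_0)$ and $\eta$ from Appendix~\ref{A:low}. Let $H=H_m$ with $m=\lceil DK_n\rceil$, where $D$ is a large constant. For $\epsilon=cm^{-s-1}$ and $d=cm^{-s-2}$, define
\[ G_1=G_0+\epsilon(\delta_0-H),\qquad G_2=G_0+\alpha_0(\delta_d-\delta_0)*(\delta_0-H). \]
By Lemma~\ref{lem:flat}, both give members of $\G_s$ when $c$ is small. The first changes $\alpha$ by $\epsilon$ and $g(0)$ by at least a multiple of $m^{-s}$. The second changes $\mu$ by $d$.

For the normal kernel we need a third pair. Let $v=cm^{-s-3}$, let $\tilde N$ be $N_v$ conditioned on $[-\eta/2,\eta/2]$, and put
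\[ G_3=\tilde N*G_0+\alpha_0(\delta_0-\tilde N)*(\delta_0-H)=\alpha_0\delta_0+\tilde N*g_0+\alpha_0H*(\tilde N-\delta_0). \]
The $j$th derivative of the last term is bounded by $Cvm^{j+3}$, so $(\sigma_0,G_3)\in\G_s$. We compare it with $(\sqrt{\sigma_0^2+v},G_0)$, whose density is within $Ce^{-c/v}=o(1/n)$ of $p_{\sigma_0}*\tilde N*G_0$ in $L^1$.

Apart from this last error, in each of the three comparisons the difference of densities has transform bounded by $2|\phi(\sigma_0t)|\Xi_m(t)$. With $\beta=2$ for the normal kernel, its supremum norm is therefore at most
\[ C\int e^{-c|t|^\beta}\min\{1,(C|t|/m)^{2m}\}\,dt\le\begin{cases}\exp(-cm^\beta),&\beta\le1,\\ \exp(-cm\log m),&\beta>1.\end{cases} \]
By the choice of $D$ this is smaller than any prescribed power of $1/n$. The densities share a polynomial tail bound, so their $L^1$ distance is $o(1/n)$. The two joint laws of the sample then have total variation distance $o(1)$, and Le Cam's two-point argument gives all four lower bounds. \qed

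\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bariletto, N., Le, D., Rinaldo, A., and Ho, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.
\item Bizeul, P. and Klartag, B. (2025). Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448.
\item Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli} 11, 309--340.
\item Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.
\item Daubechies, I. (1988). Orthonormal bases of compactly supported wavelets. \emph{Comm. Pure Appl. Math.} 41, 909--996.
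\item Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. \emph{J. Amer. Statist. Assoc.} 99, 96--104.
\item Efron, B. (2008). Microarrays, empirical Bayes and the two-groups model. \emph{Statist. Sci.} 23, 1--22.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.
\item Ganzburg, M. I. (2008). Limit theorems of polynomial approximation with exponential weights. \emph{Mem. Amer. Math. Soc.} 192.
\item Gel'fand, I. M. and Shilov, G. E. (1968). \emph{Generalized Functions}, Vol.~2. Academic Press.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Gugushvili, S., van Es, B., and Spreij, P. (2011). Deconvolution for an atomic distribution: rates of convergence. \emph{J. Nonparametr. Stat.} 23. arXiv:1007.1906.
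\item Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. \emph{J. Amer. Statist. Assoc.} 102, 495--506.
\item Kotekal, S. (2024). Variance estimation in compound decision theory under boundedness. \emph{Adv. Neural Inf. Process. Syst.} 37.
\item Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\item Lubinsky, D. S. (2007). A survey of weighted polynomial approximation with exponential weights. \emph{Surv. Approx. Theory} 3, 1--105.
\item Martin, R. and Tokdar, S. T. (2012). A nonparametric empirical Bayes framework for large-scale multiple testing. \emph{Biostatistics} 13, 427--439. arXiv:1106.3885.
\item Meister, A. (2007). Deconvolving compactly supported densities. \emph{Math. Methods Statist.} 16, 63--76.
\item Nguyen, T., Le, D., Bariletto, N., and Ho, N. (2026). Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates. arXiv:2612.13478.
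\item Saff, E. B. and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.
\item Wang, Q., Chai, S., and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\end{list}

\end{document}
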